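# Exact Compositional Certificates from Noisy Data for the Robust Safety of Large Reconfigurable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of unknown polynomial subsystems on compact state sets, given one noisy input-state trajectory per class of subsystems and a decentralized controller satisfying a range condition on the data. Akbarzadeh, Nejati and Lavaei gave sufficient dissipativity conditions under which, for known couplings and a known fixed topology, the subsystems are never *all* unsafe at once. We let their storage certificates depend on a clock and on the unknown parameters. The resulting conditions are weaker than theirs, admit unknown couplings and switching topologies, and bound the *number* of simultaneously unsafe subsystems for as long as the states remain in the state sets. Our main result is a converse. Suppose that the network may be replicated, rewired without dwell time, joined by new subsystems, and subjected to perturbations of vanishing average size. Then the infimum of the bounds given by polynomial certificates *equals* the worst case over all networks consistent with the data. If only degree bounds on the topology are known, the controller is polynomial and the sets are semialgebraic, this value is the limit of sum-of-squares programs whose size does not depend on the number of subsystems in each class. For a single fixed network the conditions are only sufficient, and computing the exact count is NP-hard.

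## 1 Introduction

Direct data-driven methods design controllers from measured trajectories without first identifying a model (De Persis & Tesi 2020). When the data are noisy, a guarantee must hold for every model that could have produced them. For safety, such guarantees often take the form of *barrier certificates* (Prajna & Jadbabaie 2004). A direct search for a certificate is out of reach in a large network, so it is assembled from local functions, for instance through dissipativity (Arcak, Meissen & Packard 2016).

Akbarzadeh, Nejati & Lavaei (2024), cited below as ANL, combine these ideas. Their Theorem 3.5 derives a quadratic *control storage certificate* (CSC) and a local controller from one noisy trajectory. Their Theorem 4.1 adds the CSCs to obtain a barrier certificate for the network. This result has three limitations. The coupling matrices and the topology must be known and fixed. The certified unsafe set is the *product* of the local unsafe sets, so the only event excluded is that all subsystems are unsafe together. Finally, the conditions are only sufficient.

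Subsequent work has widened the sufficient conditions. Akbarzadeh et al. (2025) use small-gain reasoning with known couplings. Zaker, Nejati & Lavaei (2025) verify infinite networks with unknown topology from noise-free samples, and Alavi, Zamani & Jafarpour (2026) treat monotone subsystems. For stabilization, Zaker et al. (2026) admit unknown couplings, noisy state measurements and reconfiguration. The survey by Samari et al. (2026, Research Avenue 7) asks for a data-driven compositional framework in which the topology is both unknown and dynamic.

Converse theorems are known for monolithic barrier certificates (Prajna & Rantzer 2007, Ratschan 2018), but they produce functions of the entire network state. For linear networks, a separable quadratic storage function can be decomposed by local supply rates (Meissen et al. 2015, Jokić & Nakić 2019). Separability is a hypothesis in those results, whereas we derive it from safety. Specifications that count subsystems appear in Nilsson & Ozay (2020), and barrier functions on population densities in Fung & Nurbekyan (2024).

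**Key contributions.** We work on compact state sets, with the noise model of ANL.

1. We bound the weighted number of unsafe subsystems, allowing unknown couplings and switching topologies (Theorem 4.1(i)). The hypotheses of ANL imply ours (Corollary 4.3), but not conversely (Section 5.2).
2. We prove that the infimum of these bounds is exact when the network may be replicated, rewired, joined by new subsystems and slightly perturbed (Theorem 4.1(ii)). In that setting no other method, compositional or not, can establish a smaller bound per subsystem from the same data.
3. For unknown switching topologies of bounded degree, we replace the network-level condition, without loss, by two local inequalities per class (Theorem 4.4). For polynomial controllers and semialgebraic sets, this gives a convergent sum-of-squares (SOS) hierarchy (Corollary 4.5).

The converse uses several existing ideas. Obtaining a state function from an inequality on cyclic processes by the Hahn–Banach theorem is due to Feinberg & Lavine (1983), and is close to convex duality in optimal control (Vinter 1993). Combining many copies of an execution is standard for reconfigurable finite-state networks (Delzanno et al. 2012). The smoothing step follows the shaking method of Krylov (2000).

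## 2 Problem formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[x_1;\dots;x_q]$ for a stacked vector, and $Z^\dagger$ for the Moore–Penrose inverse. The closed $\delta$-neighborhood of a set $X$ is $X^\delta$, and its indicator function is $\mathbf 1_X$.

### 2.2 Individual subsystems

Subsystems belong to classes $k\in\{1,\dots,K\}$. The setting of ANL has one class for each subsystem.

**Definition 2.1.** A subsystem of class $k$ has dynamics
$$\dot x=A\mathcal R_k(x)+Bu+Dw. \tag{2.1}$$
Here $x\in\mathbb R^{n_k}$ is the state, $u\in U_k\subseteq\mathbb R^{m_k}$ the external input, $w\in\mathbb R^{n_k}$ the internal input, and $\mathcal R_k$ a known vector of monomials. The class has a compact state set $X_k$, a nonempty compact initial set $X_{0_k}\subseteq X_k$, a compact unsafe set $X_{a_k}\subseteq X_k$, and a weight $\mu_k>0$. We put $g_k=\mu_k\mathbf 1_{X_{a_k}}$.

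The matrices $A$ and $B$ are unknown, and $D$ may be unknown too. To cover both cases, write (2.1) as
$$\dot x=\Gamma z_k(x,u,w)+D_k^0w.$$
If $D$ is unknown, then $\Gamma=[A\;B\;D]$, $z_k=[\mathcal R_k(x);u;w]$ and $D_k^0=0$. If $D$ is known, then $\Gamma=[A\;B]$, $z_k=[\mathcal R_k(x);u]$ and $D_k^0=D$.

For each class we have $\mathcal T$ samples from one trajectory. The columns of $\mathcal Z_k$ are the samples of $z_k$. The columns of $\mathcal Y_k$ are the corresponding noisy samples of $\dot x-D_k^0w$.

**Assumption 2.2.** A matrix $\Psi_k$ is known such that the matrix $\Gamma$ of every subsystem of class $k$ lies in the nonempty set
$$\Sigma_k=\{\Gamma:(\mathcal Y_k-\Gamma\mathcal Z_k)(\mathcal Y_k-\Gamma\mathcal Z_k)^\top\preceq\Psi_k\Psi_k^\top\}.$$

Nothing else is known about these matrices. In particular, two subsystems of one class may have different elements of $\Sigma_k$.

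**Definition 2.3.** A decentralized controller $\kappa=(\kappa_1,\dots,\kappa_K)$ is *admissible* if each $\kappa_k:\mathbb R^{n_k}\to\mathbb R^{m_k}$ is continuous, $\kappa_k(X_k)\subseteq U_k$, and
$$z_k(x,\kappa_k(x),w)\in\operatorname{im}\mathcal Z_k\qquad\text{for all }x,w. \tag{2.2}$$

Condition (2.2) is automatic if $\mathcal Z_k$ has full row rank. It also holds for the controllers of ANL (see Corollary 4.3).

### 2.3 Interconnected networks

**Definition 2.4.** A *pattern* consists of classes $k_1,\dots,k_q$ and a block matrix $\mathbb M=\{m_{ij}\}$. It connects $q$ subsystems of these classes through
$$[w_1;\dots;w_q]=\mathbb M[x_1;\dots;x_q]. \tag{2.3}$$
A *topology family* $\mathscr M$ is a set of patterns with two properties. It contains the isolated subsystem ($q=1$, $\mathbb M=0$) of every class, and there is a constant $\bar m$ with $\sum_j\|m_{ij}\|\le\bar m$ in every block row of every pattern. A *wiring* of a finite set of subsystems partitions it into groups and connects each group by a pattern in $\mathscr M$.

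Two families are of particular interest.

* *Known topology.* The family consists of one given pattern and the isolated subsystems.
* *Unknown topology of bounded degree.* Let all $n_k$ equal $n$, and let $d_{\rm in},d_{\rm out}\ge1$ be integers. The family $\mathscr M(d_{\rm in},d_{\rm out})$ consists of all patterns, of any size and any classes, with $m_{ij}\in\{0,I_n\}$, $m_{ii}=0$, at most $d_{\rm in}$ nonzero blocks per row, and at most $d_{\rm out}$ per column.

Fix $\bar r$ such that $\|x\|\le\bar r$ on every $X_k$. Let $W_k\subset\mathbb R^{n_k}$ be the closed ball of radius $\bar m\bar r$ about the origin. Also fix positive integers $N_1,\dots,N_K$ with sum $N$. A network of *scale* $L\in\{1,2,\dots\}$ has $LN_k$ subsystems of class $k$.

**Definition 2.5.** A *run* of scale $L$ on $[0,t_f]$ under $\kappa$ assigns to each subsystem $i$, of class $k_i$:

* a constant matrix $\Gamma_i\in\Sigma_{k_i}$;
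* an entry time $t_i\in[0,t_f]$ and an entry state $x_i(t_i^-)\in X_{0_{k_i}}$;
* a right-continuous, piecewise absolutely continuous trajectory $x_i$ on $[t_i,t_f]$, with finitely many jumps, possibly at $t_i$ or $t_f$.

It also specifies a piecewise constant wiring of the subsystems that have entered. With
$$d_i=\dot x_i-\Gamma_iz_{k_i}(x_i,\kappa_{k_i}(x_i),w_i)-D^0_{k_i}w_i,$$
the *perturbation* on a time interval $I$ is
$$E(I)=\sum_i\Big(\int_{I\cap[t_i,t_f]}\|d_i\|\,dt+\sum_{t\in I\cap[t_i,t_f]}\|x_i(t)-x_i(t^-)\|\Big).$$
The run is a *$\delta$-run* if every $x_i$ stays in $X_{k_i}^\delta$ and $E([t,t+1))\le\delta LN$ for all $t\in\mathbb R$.

Thus $\delta$ bounds the perturbation per subsystem and per unit time, and $0$-runs are unperturbed closed-loop solutions. Define
$$V(L,\delta)=\sup\sum_ig_{k_i}(x_i(t_f)),\qquad \rho^\star=\inf_{\delta>0}\ \sup_{L\ge1}\frac{V(L,\delta)}{L}, \tag{2.4}$$
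where the first supremum is over all $t_f\ge0$ and all $\delta$-runs of scale $L$. With unit weights, $\rho^\star/N$ is the robust worst-case fraction of subsystems that are unsafe at the same time, over an infinite horizon.

Two $\delta$-runs can be shifted to end together and placed side by side. Hence $V(\cdot,\delta)$ is superadditive, and by Fekete's lemma the supremum over $L$ is also the limit as $L\to\infty$.

**Remark 2.6.** As in ANL, all conditions are imposed on the state sets, so the guarantees concern trajectories while they remain there. This restriction disappears if the state sets are invariant. For unperturbed solutions it also disappears if $\partial X_k\subseteq X_{a_k}$ for all $k$ and $V(L,0)<\min_k\mu_k$, since no subsystem can then reach the boundary.

> **Problem 2.7.** Using only the local data, the noise bounds and the family $\mathscr M$, characterize $\rho^\star$ by storage certificates of the individual subsystems.

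## 3 Data-driven construction of storage certificates

We first describe all closed loops that agree with the data. For full-rank data, this is the matrix-ellipsoid description of Bisoffi, De Persis & Tesi (2022). Put
$$Q_k=\Psi_k\Psi_k^\top-\mathcal Y_k(I-\mathcal Z_k^\dagger\mathcal Z_k)\mathcal Y_k^\top,\qquad \mathbb B_k=\{\Upsilon\in\mathbb R^{n_k\times\mathcal T}:\|\Upsilon\|\le1\}.$$

**Lemma 3.1.** *One has $Q_k\succeq0$. For an admissible controller, the closed-loop vector fields with $\Gamma\in\Sigma_k$ are exactly*
$$f_k(\Upsilon,x,w)=(\mathcal Y_k-Q_k^{1/2}\Upsilon)\mathcal Z_k^\dagger z_k(x,\kappa_k(x),w)+D_k^0w,\qquad\Upsilon\in\mathbb B_k. \tag{3.1}$$

**Proof.** Drop the index $k$, and put $\Pi=\mathcal Z^\dagger\mathcal Z$ and $\Phi=\mathcal Y-\Gamma\mathcal Z$. Since $\Phi(I-\Pi)=\mathcal Y(I-\Pi)$, we have $\Gamma\in\Sigma$ if and only if $(\Phi\Pi)(\Phi\Pi)^\top\preceq Q$. In particular, $Q\succeq0$.

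If $\Gamma\in\Sigma$, then $\Upsilon=(Q^{1/2})^\dagger\Phi\Pi$ lies in $\mathbb B$ and satisfies $Q^{1/2}\Upsilon=\Phi\Pi$. For $z\in\operatorname{im}\mathcal Z$,
$$\Gamma z=\Gamma\mathcal Z\mathcal Z^\dagger z=(\mathcal Y-\Phi\Pi)\mathcal Z^\dagger z,$$
which gives (3.1). Conversely, let $\Upsilon\in\mathbb B$ and $\Gamma=(\mathcal Y-Q^{1/2}\Upsilon)\mathcal Z^\dagger$. Then $\Phi\Pi=Q^{1/2}\Upsilon\Pi$, so $\Gamma\in\Sigma$, and its closed loop is (3.1). ∎

From now on, subsystem $i$ is described by a constant $\Upsilon_i\in\mathbb B_{k_i}$. For a $C^1$ function $\mathcal S_k(\theta,\Upsilon,x)$, write
$$\mathsf L\mathcal S_k(\theta,\Upsilon,x,w)=\partial_\theta\mathcal S_k+\partial_x\mathcal S_k\,f_k(\Upsilon,x,w).$$

**Definition 3.2.** A $C^1$ function $\mathcal S_k$ is a *clocked CSC* with horizon $T>0$, level $\eta_k$ and continuous supply rate $s_k$ if, for all $\Upsilon\in\mathbb B_k$,
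$$\mathcal S_k(\theta,\Upsilon,x)\le\eta_k\qquad\text{on }([0,T]\times X_{0_k})\cup(\{0\}\times X_k), \tag{3.2a}$$
$$\mathcal S_k(T,\Upsilon,x)\ge g_k(x)\qquad\text{on }X_k, \tag{3.2b}$$
$$\mathsf L\mathcal S_k(\theta,\Upsilon,x,w)\le s_k(\theta,x,w)\qquad\text{on }[0,T]\times X_k\times W_k. \tag{3.2c}$$

**Remark 3.3.** The clock $\theta$ runs over the last $T$ time units before an arbitrary observation time. The bound at $\theta=0$ covers everything that happened earlier, which is why the guarantee has no time limit. The controller uses neither $\theta$ nor $\Upsilon$. Conditions (3.2) involve only known quantities and are linear in $(\mathcal S_k,s_k,\eta_k)$.

## 4 Compositional construction and its converse

The compositional condition is
$$\sum_{i=1}^qs_{k_i}(\theta,x_i,w_i)\le0 \tag{4.1}$$
for every pattern in $\mathscr M$, all $\theta\in[0,T]$ and all $x_i\in X_{k_i}$, with $w$ given by (2.3). The following theorem is our main result.

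**Theorem 4.1.** *Let Assumption 2.2 hold, let $\mathscr M$ be a topology family, and let $\kappa$ be admissible.*

*(i) Suppose that the classes have clocked CSCs with a common horizon that satisfy (4.1), and put $\eta=\sum_kN_k\eta_k$. Then $V(L,0)\le L\eta$ for all $L$, and $\rho^\star\le\eta$.*

*(ii) For every $\rho>\rho^\star$ and all sufficiently large $T$, there are polynomials $\mathcal S_k,s_k$ and levels $\eta_k$ such that (3.2) holds strictly, (4.1) holds, and $\eta<\rho$.*

*Consequently, $\rho^\star$ is the infimum of $\eta$ over all polynomial clocked CSCs satisfying (4.1).*

The proof of (ii) uses a separation lemma. A *move* on a set $\mathcal P$ consumes finitely many units located at points of $\mathcal P$, produces finitely many units, and has a cost $c\in\mathbb R$. Its *effect* $v:\mathcal P\to\mathbb Z$ is production minus consumption. A finite list of moves, with repetitions allowed, is *balanced* if its effects sum to zero.

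**Lemma 4.2.** *Consider a set of moves in which every balanced list has nonnegative total cost. Suppose that for each $p\in\mathcal P$ there are lists with total effects $\mathbf 1_{\{p\}}$ and $-\mathbf 1_{\{p\}}$. Then there is $S:\mathcal P\to\mathbb R$ such that $\sum_pv(p)S(p)\le c$ for every move.*

**Proof.** For finitely many moves, the cone $\{\lambda\ge0:\sum_j\lambda_jv_j=0\}$ is rational and polyhedral, so it is generated by integer vectors. Hence $\sum_j\lambda_jc_j\ge0$ on this cone. For a finitely supported $v:\mathcal P\to\mathbb R$, put
$$\pi(v)=\inf\Big\{\sum_j\lambda_jc_j:\ \lambda_j\ge0,\ \sum_j\lambda_jv_j=v\Big\},$$
where the sums are finite. Both $v$ and $-v$ have such representations, and the costs of any two of them add to a nonnegative number. So $\pi$ is finite, and it is sublinear by construction. The Hahn–Banach theorem gives a linear functional dominated by $\pi$. Let $S(p)$ be its value at $\mathbf 1_{\{p\}}$. ∎

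**Proof of Theorem 4.1(i).** Let $0\le\delta\le1$. Projecting states from $X_k^\delta$ to $X_k$ changes each internal input by at most $\bar m\delta$. By uniform continuity, there is therefore $\omega(\delta)$, with $\omega(\delta)\to\omega(0)=0$ as $\delta\to0$, such that for states in $X_k^\delta$
$$\mathcal S_k(0,\cdot)\le\eta_k+\omega(\delta),\qquad \mathcal S_k(T,\cdot)\ge g_k-\omega(\delta),\qquad \sum_{i=1}^q\mathsf L\mathcal S_{k_i}\le q\,\omega(\delta).$$
The last inequality holds for every pattern. Let $\Lambda$ bound all $\|\partial_x\mathcal S_k\|$ for $\theta\in[0,T]$, $\Upsilon\in\mathbb B_k$ and $\|x\|\le\bar r+1$.

Take a $\delta$-run of scale $L$, and put $t_*=t_f-T$ and $\theta=t-t_*$. If $t_i<t_*$, follow subsystem $i$ from time $t_*$. Otherwise follow it from its entry state. In both cases its certificate starts at a value of at most $\eta_{k_i}+\omega(\delta)$. Integrating, and summing over the groups of the current wiring, gives
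$$\sum_ig_{k_i}(x_i(t_f))\le L\eta+LN(T+2)\omega(\delta)+\Lambda E([t_*,t_f]).$$
Since $E([t_*,t_f])\le(T+1)\delta LN$, we obtain
$$\frac{V(L,\delta)}L\le\eta+N(T+2)\omega(\delta)+N\Lambda(T+1)\delta. \tag{4.2}$$
Both claims follow. ∎

**Proof of Theorem 4.1(ii).** Choose $\rho'\in(\rho^\star,\rho)$ and $\delta\in(0,1]$ such that $V(L,\delta)\le\rho'L$ for all $L$. Put
$$\Delta=2\bar r+1,\qquad J=\lceil2\Delta/\delta\rceil,\qquad C=2\max_k\mu_k/\delta,$$
and fix any $T\ge J$.

Let $\bar f$ bound all $\|f_k(\Upsilon,x,0)\|$ on $\mathbb B_k\times X_k^\delta$. Let $\omega_f(\varepsilon)$ be the largest change of any $f_k$ when the three components of a point of $\mathbb B_k\times X_k\times W_k$ move by at most $\varepsilon$, $2\varepsilon$ and $2\bar m\varepsilon$, respectively. Then $\omega_f(\varepsilon)\to0$ as $\varepsilon\to0$. Put
$$\gamma=C(1+\bar f)\varepsilon,\qquad\beta=C\omega_f(\varepsilon)+\varepsilon,\qquad\bar T=T+\varepsilon,$$
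where $\varepsilon\in(0,\delta/2)$ is so small that
$$N(\beta T+2\gamma+2\varepsilon)<\rho-\rho'. \tag{4.3}$$

*Step 1: arbitrary initial states.* An *extended run* is a run on $[0,\bar T]$ with states in $X_k^\delta$, except that subsystems entering at time $0$ may have any entry state in $X_k^\delta$. Its perturbation $E=E([0,\bar T])$ is unrestricted. We claim that every extended run of scale $L$ satisfies
$$G:=\sum_ig_{k_i}(x_i(\bar T))\le\rho'L+CE. \tag{4.4}$$

If $E\ge\delta LN/2$, then $CE\ge LN\max_k\mu_k\ge G$, and (4.4) holds.

Otherwise take $J$ copies of the extended run, indexed by $j=0,\dots,J-1$. In copy $j$, delete everything before time $j$. Each subsystem with $t_i\le j$ now enters at time $j$ in its initial set and jumps at once to $x_i(j)$. These new jumps have total size at most $LN\Delta$.

Together the copies form a run of scale $JL$. An interval $[t,t+1)$ contains the starting time of at most one copy, so its perturbation is at most
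$$JE+LN\Delta\le\delta JLN.$$
The combined run is thus a $\delta$-run. Hence $JG\le\rho'JL$, which proves (4.4).

*Step 2: separation.* Let $\mathcal P$ consist of $K$ tokens $e_1,\dots,e_K$ and all points $(k,t,\Upsilon,x)$ with $t\in[0,\bar T]$, $\Upsilon\in\mathbb B_k$ and $x\in X_k^\delta$. We use five kinds of moves.

* *Order:* produce $N_k$ units of $e_k$ for every $k$, at cost $\rho'$.
* *Entry:* consume $e_k$ and produce $(k,t,\Upsilon,x)$, where $x\in X_{0_k}$ or $t=0$, at cost $0$.
* *Jump:* consume $(k,t,\Upsilon,x)$ and produce $(k,t,\Upsilon,x')$, at cost $C\|x-x'\|$.
* *Flow:* take a pattern, times $t<t'$, parameters $\Upsilon_i$ and $C^1$ curves $x_i:[t,t']\to X_{k_i}^\delta$. For $i=1,\dots,q$, consume $(k_i,t,\Upsilon_i,x_i(t))$ and produce $(k_i,t',\Upsilon_i,x_i(t'))$. With $w$ given by (2.3), the cost is
$$C\sum_i\int_t^{t'}\|\dot x_i-f_{k_i}(\Upsilon_i,x_i,w_i)\|.$$
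* *Inspection:* consume $(k,\bar T,\Upsilon,x)$, at cost $-g_k(x)$.

A unit at $(k,t,\Upsilon,x)$ can be removed by a constant isolated flow up to $\bar T$, if needed, and an inspection. A token can be removed by an entry followed by this procedure. A single token can be created by an order followed by removal of the surplus. Any other unit can be created from a token by an entry and a jump. This verifies the second hypothesis of Lemma 4.2.

For the first hypothesis, take a balanced list with $L$ orders. It has $LN_k$ entries of class $k$. At each point of $\mathcal P$, match the produced units bijectively with the consumed units. Following this matching through the jumps and the individual curves of the flows gives two kinds of objects: chains from an entry to an inspection, and closed cycles. Time increases along flows, so cycles contain only jumps and have nonnegative cost. This settles the case $L=0$.

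If $L\ge1$, regard each chain as a subsystem. Its class and parameter are constant. Distinct curves of one flow overlap in time, so they lie on distinct chains. At all but finitely many times, each subsystem that has entered lies in exactly one flow, and the flows therefore define a wiring. The chains thus form an extended run of scale $L$. By the triangle inequality, the jumps and flows cost at least $CE$ in total. The list costs at least $\rho'L+CE-G$, which is nonnegative by (4.4).

Lemma 4.2 now gives numbers $\eta_k^0=S(e_k)$ and functions $S_k(t,\Upsilon,x)$. Orders, entries and inspections give
$$\sum_kN_k\eta_k^0\le\rho',\qquad S_k\le\eta_k^0\ \text{ if }x\in X_{0_k}\text{ or }t=0,\qquad S_k(\bar T,\cdot)\ge g_k. \tag{4.5}$$
Jumps and constant isolated flows give, for $t\le t'$,
$$S_k(t',\Upsilon,x')\le S_k(t,\Upsilon,x)+C\|x-x'\|+C\bar f\,(t'-t). \tag{4.6}$$
Moreover, along any flow, $\sum_iS_{k_i}$ increases by at most the cost of that flow.

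*Step 3: smoothing.* For fixed $\Upsilon$, the function $S_k-C\bar ft$ is monotone in $t$ and Lipschitz in $x$, by (4.6). So $S_k(\cdot,\Upsilon,\cdot)$ is Borel measurable, and it is bounded by (4.5) and (4.6). Extend it by zero outside $[0,\bar T]\times X_k^\delta$.

Choose finitely many $\Upsilon_k^j\in\mathbb B_k$ and smooth functions $\chi_k^j\ge0$ that sum to one on $\mathbb B_k$, with $\chi_k^j$ vanishing outside the $\varepsilon$-ball about $\Upsilon_k^j$. Let $\zeta$ and $\zeta_k$ be smooth probability densities with compact support in $(0,\varepsilon)$ and in the $\varepsilon$-ball of $\mathbb R^{n_k}$, respectively. Define the smooth function
$$\tilde S_k(\theta,\Upsilon,x)=\sum_j\chi_k^j(\Upsilon)\iint S_k(\theta+\tau,\Upsilon_k^j,x+y)\,\zeta(\tau)\zeta_k(y)\,d\tau\,dy.$$
By (4.5) and (4.6), we have $\tilde S_k\le\eta_k^0+\gamma$ on the set in (3.2a), and $\tilde S_k(T,\cdot)\ge g_k-\gamma$ on $X_k$.

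Fix a pattern, $\theta\in[0,T)$, $\Upsilon_i\in\mathbb B_{k_i}$ and $x_i\in X_{k_i}$, and put $f^i=f_{k_i}(\Upsilon_i,x_i,w_i)$. Take $\sigma>0$ so small that $\theta+\sigma\le T$ and $\sigma\|f^i\|\le\varepsilon$ for all $i$. For $\tau\in(0,\varepsilon)$, $\|y_i\|\le\varepsilon$ and indices $j_i$ with $\chi_{k_i}^{j_i}(\Upsilon_i)>0$, consider the flow with parameters $\Upsilon_{k_i}^{j_i}$ and curves
$$t\mapsto x_i+y_i+(t-\theta-\tau)f^i,\qquad t\in[\theta+\tau,\theta+\tau+\sigma].$$
Each curve stays within $2\varepsilon<\delta$ of $x_i$. This is therefore a valid flow, of cost at most $qC\omega_f(\varepsilon)\sigma$.

Average its inequality over the common $\tau$ and over independent $y_i$ and $j_i$, with the weights used in $\tilde S_k$. This yields
$$\sum_i\big[\tilde S_{k_i}(\theta+\sigma,\Upsilon_i,x_i+\sigma f^i)-\tilde S_{k_i}(\theta,\Upsilon_i,x_i)\big]\le qC\omega_f(\varepsilon)\sigma.$$
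Dividing by $\sigma$ and letting $\sigma\to0$ gives $\sum_i\mathsf L\tilde S_{k_i}\le qC\omega_f(\varepsilon)$. By continuity this also holds at $\theta=T$.

*Step 4: polynomials.* Put
$$\hat S_k=\tilde S_k+\beta(T-\theta)+\gamma+\varepsilon,\qquad\eta_k=\eta_k^0+\beta T+2\gamma+2\varepsilon.$$
Then $\hat S_k$ satisfies (3.2a) and (3.2b) with margin $\varepsilon$, and $\sum_i\mathsf L\hat S_{k_i}\le-q\varepsilon$. Also $\eta<\rho$, by (4.3) and (4.5).

Polynomials are dense in $C^1$ on a compact box. Choose polynomials $\mathcal S_k$ such that $|\mathcal S_k-\hat S_k|$ and $|\mathsf L\mathcal S_k-\mathsf L\hat S_k|$ are at most $\varepsilon/2$ on $[0,T]\times\mathbb B_k\times X_k\times W_k$. The function
$$h_k(\theta,x,w)=\max_{\Upsilon\in\mathbb B_k}\mathsf L\mathcal S_k(\theta,\Upsilon,x,w)+\varepsilon/2$$
is continuous. Since the parameters $\Upsilon_i$ in a pattern vary independently,
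$$\sum_{i=1}^qh_{k_i}(\theta,x_i,w_i)\le0 \tag{4.7}$$
for every pattern. Finally, choose polynomials $s_k$ with $h_k-\varepsilon/2<s_k<h_k$ on $[0,T]\times X_k\times W_k$. Then (3.2) holds strictly and (4.1) holds. ∎

The theorem contains the guarantee of ANL. Under conditions (3.6) and (3.7) of that paper, its Theorem 3.5 gives the controller $\kappa_i(x)=\mathcal U_i^{0,\mathcal T}\mathcal H_i(x)P_ix$, where $P_i\succ0$ and $\mathcal N_i^{0,\mathcal T}\mathcal H_i(x)P_ix=\mathcal R_i(x)$. Here $\mathcal N_i^{0,\mathcal T}$ and $\mathcal U_i^{0,\mathcal T}$ hold the samples of $\mathcal R_i$ and $u_i$. The function $x^\top P_ix$ is at most $\eta_i>0$ on $X_{0_i}$ and at least $\mu_i$ on $X_{a_i}$. For every consistent model, all $x\in X_i$ and all $w$,
$$2x^\top P_i\dot x\le-\lambda_ix^\top P_ix+[w;x]^\top\mathbb Z_i[w;x],\qquad\lambda_i>0,\quad\mathbb Z_i^{22}\preceq0. \tag{4.8}$$
The matrix inequality in Theorem 4.1 of ANL says that the last terms in (4.8) have a nonpositive sum when $w=\mathbb Mx$.

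**Corollary 4.3.** *Suppose that the hypotheses of Theorems 3.5 and 4.1 of ANL hold, with compact sets and unconstrained inputs. Take one class per subsystem and the known-topology family. Then Theorem 4.1(i) applies with the same controller and levels. In particular, every trajectory from the initial set satisfies, while it remains in the state set,*
$$\sum_{i:\ x_i(t)\in X_{a_i}}\mu_i\le\sum_{i=1}^N\eta_i.$$

**Proof.** Since $[\mathcal R_i(x);\kappa_i(x)]=\mathcal Z_i\mathcal H_i(x)P_ix$, condition (2.2) holds. With $\lambda=\min_i\lambda_i$, put
$$\mathcal S_i=e^{-\lambda(T-\theta)}x^\top P_ix,\qquad s_i=e^{-\lambda(T-\theta)}[w;x]^\top\mathbb Z_i[w;x].$$
Conditions (3.2b) and (3.2c) follow from the properties above. Condition (3.2a) holds once $e^{-\lambda T}\max_{X_i}x^\top P_ix\le\eta_i$ for all $i$. Condition (4.1) holds for $\mathbb M$ by the matrix inequality of ANL, and for isolated subsystems because $\mathbb Z_i^{22}\preceq0$. ∎

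The remaining hypothesis of ANL, $\sum_i\eta_i<\sum_i\mu_i$, then excludes the product unsafe set.

### 4.1 Unknown topologies of bounded degree

For the family $\mathscr M(d_{\rm in},d_{\rm out})$, condition (4.1) ranges over infinitely many graphs. It can be replaced by conditions on a single function $\varphi$, which assigns a price to the signal carried by a link. Let $\bar X=\bigcup_kX_k$.

**Theorem 4.4.** *Let $\mathscr M=\mathscr M(d_{\rm in},d_{\rm out})$. Theorem 4.1 remains true if (3.2c) and (4.1) are replaced by the existence of a continuous $\varphi\ge0$ on $[0,T]\times\bar X$ such that*
$$\mathsf L\mathcal S_k(\theta,\Upsilon,x,r\xi)\le r\,\varphi(\theta,\xi)-d_{\rm out}\,\varphi(\theta,x),\qquad r\in\{0,d_{\rm in}\}, \tag{4.9}$$
*for all $k$, $\theta\in[0,T]$, $\Upsilon\in\mathbb B_k$, $x\in X_k$ and $\xi\in\bar X$. In part (ii), $\varphi$ can be taken polynomial and positive on $[0,T]\times\bar X$, with (4.9) strict.*

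**Proof.** Suppose that (4.9) holds. An input $w=\xi_1+\dots+\xi_r$ with $r\le d_{\rm in}$ is a convex combination of $0$ and the points $d_{\rm in}\xi_j$, the latter having weights $1/d_{\rm in}$. Since $\mathsf L\mathcal S_k$ is affine in $w$,
$$\mathsf L\mathcal S_k(\theta,\Upsilon,x,w)\le\sum_{j=1}^r\varphi(\theta,\xi_j)-d_{\rm out}\varphi(\theta,x).$$
Each state in a pattern occurs at most $d_{\rm out}$ times as some $\xi_j$, so the right-hand sides have a nonpositive sum. Thus $s_k=\max_\Upsilon\mathsf L\mathcal S_k$ satisfies (3.2c) and (4.1).

For the converse, take $\mathcal S_k$ and $h_k$ from Step 4 above. Let $C'$ be a common Lipschitz constant of the $h_k$ in $w$. Fix $\theta$, and consider three kinds of moves on $\mathcal P=\bar X$.

* *Node:* for $x\in X_k$ and $0\le r\le d_{\rm in}$, consume units at $\xi_1,\dots,\xi_r$ and produce $d_{\rm out}$ units at $x$, at cost $-h_k(\theta,x,\sum_j\xi_j)$.
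* *Shift:* consume a unit at $\xi$ and produce one at $\xi'$, at cost $C'\|\xi-\xi'\|$.
* *Discard:* consume one unit, at cost $0$.

Discards and nodes with $r=0$ give the second hypothesis of Lemma 4.2.

In a balanced list, match produced and consumed units as before. Trace each unit consumed by a node back through the shifts to the node that produced it. This defines a directed multigraph on the node moves that obeys both degree bounds. At each node, let $w$ be the sum of the states at the tails of its incoming edges. Then $\|w-\sum_j\xi_j\|$ is at most the total length of the shifts along these edges. Hence the list costs at least $-\sum h_k(\theta,x,w)$, where the sum is over the nodes.

To remove loops and parallel edges, number the edges $1,\dots,m$ and take $m+1$ copies of every node, indexed modulo $m+1$. Replace edge number $e$, from $a$ to $b$, by the edges from $(a,j)$ to $(b,j+e)$ for all $j$. The result is a pattern in $\mathscr M$, and each copy has the same state and input as its original. By (4.7), $(m+1)\sum h_k(\theta,x,w)\le0$. So the list has nonnegative cost.

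Lemma 4.2 gives a $C'$-Lipschitz function $\varphi_\theta\ge0$ with
$$h_k(\theta,x,r\xi)\le r\varphi_\theta(\xi)-d_{\rm out}\varphi_\theta(x),\qquad r\in\{0,d_{\rm in}\}.$$
Choose a grid in $[0,T]$ on whose cells every $h_k$ varies in $\theta$ by at most $\varepsilon/4$. Interpolate the functions $\varphi_\theta$ linearly between the grid points. The resulting continuous $\varphi\ge0$ satisfies (4.9) with margin $\varepsilon/4$. Adding a small positive constant and approximating uniformly by a polynomial makes all inequalities strict. ∎

### 4.2 Computation of certificates and local controllers

In the setting of Theorem 4.4, suppose that $\kappa$ is polynomial. Suppose also that $X_k$, $X_{0_k}$ and $X_{a_k}$ are finite unions of sets defined by finitely many nonstrict polynomial inequalities. The set $\mathbb B_k$ has this form too, through the principal minors of $I-\Upsilon\Upsilon^\top$.

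For polynomial $\mathcal S_k$ and $\varphi$, conditions (3.2a), (3.2b), (4.9) and $\varphi\ge0$ then require finitely many polynomials to be nonnegative on compact sets $\{b_1\ge0,\dots,b_m\ge0\}$. Add a redundant ball constraint to each description, and require each polynomial to equal $\sigma_0+\sum_j\sigma_jb_j$ with SOS multipliers $\sigma_j$. Let $\rho_{T,\ell}$ be the infimum of $\sum_kN_k\eta_k$ when all unknown polynomials have degree at most $\ell$. This is a semidefinite program. Its size does not depend on the $N_k$, on $L$, or on the degree bounds $d_{\rm in},d_{\rm out}$.

**Corollary 4.5.** *Under these assumptions, $\rho_{T,\ell}\ge\rho^\star$ for all $T$ and $\ell$, and*
$$\lim_{T\to\infty}\lim_{\ell\to\infty}\rho_{T,\ell}=\rho^\star.$$

**Proof.** A feasible point satisfies the conditions of Theorem 4.4, which gives the lower bound. By Putinar (1993), a polynomial that is strictly positive on such a set, described with a ball constraint, has a representation of the required form. Hence, for $\rho>\rho^\star$ and each sufficiently large $T$, the strict certificate of Theorem 4.4 is feasible for all large $\ell$. ∎

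Polynomial controllers also suffice.

**Corollary 4.6.** *Let every $\mathcal Z_k$ have full row rank, and let every $U_k$ be convex with nonempty interior. For any topology family, an admissible controller with $\rho^\star<\rho$ exists if and only if an admissible polynomial controller has polynomial clocked CSCs satisfying (4.1) with $\eta<\rho$.*

**Proof.** Sufficiency is Theorem 4.1(i). For necessity, take the strict certificates of Theorem 4.1(ii). Replace $\kappa_k$ by $(1-\sigma)\kappa_k+\sigma u_k^\circ$, where $u_k^\circ$ is an interior point of $U_k$ and $\sigma>0$ is small. Its values on $X_k$ form a compact subset of the interior of $U_k$, so a close polynomial approximation is admissible. These changes perturb $\mathsf L\mathcal S_k$ arbitrarily little, uniformly, and so preserve (3.2c). The other conditions do not involve the controller. ∎

**Remark 4.7.** The required degree grows with the accuracy sought. Let $K=1$ and $\mu_1=1$. Suppose that $X_{0_1}$ contains a ball of radius $r_0$ whose center is at distance $r_a>r_0$ from an unsafe point. If $\mathcal S_1(T,\Upsilon,\cdot)$ has degree $\ell$, then Chebyshev's extremal inequality on the line through these two points gives $1\le\eta_1(2r_a/r_0)^\ell$. Quadratic certificates therefore cannot certify an unsafe fraction below $(r_0/2r_a)^2$. The condition $N\eta_1<1$, under which no subsystem is unsafe, requires $\ell>\log N/\log(2r_a/r_0)$.

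For one prescribed static graph, no polynomial-time test can give the exact count unless P = NP.

**Proposition 4.8.** *There is a known stable linear subsystem of dimension two for which computing the largest number of simultaneously unsafe subsystems, on a given static graph of degree at most three, is NP-hard.*

**Proof.** On an undirected graph, let
$$\dot x_i^{(1)}=-x_i^{(1)},\qquad\dot x_i^{(2)}=-x_i^{(2)}+x_i^{(1)}-\sum_{j\sim i}x_j^{(1)}.$$
Take the state set $[0,1]\times[-3,1]$, the initial set $[0,1]\times\{0\}$ and the unsafe condition $x^{(2)}\ge1/3$. With $p_i=x_i^{(1)}(0)$, we have
$$x_i^{(2)}(t)=te^{-t}\Big(p_i-\sum_{j\sim i}p_j\Big).$$
Two neighbors cannot both be unsafe, since this would require $p_i>p_j$ and $p_j>p_i$. Any independent set is unsafe at $t=1$ if $p$ is its indicator. The largest count is thus the independence number, which is NP-hard to compute for these graphs (Garey, Johnson & Stockmeyer 1976). ∎

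## 5 Case study: two analytic benchmarks

Both examples have $K=1$, $\mu_1=1$ and $\mathscr M=\mathscr M(2,1)$. We omit the class index on the data and the sets.

### 5.1 A sharp gain threshold from noisy data

Consider $\dot x=Ax+Bu+Dw$ with all three scalars unknown, and the data
$$\mathcal Z=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad\mathcal Y=\begin{bmatrix}2&-2&0&0\end{bmatrix},\qquad\Psi\Psi^\top=0.04.$$
Then $\Sigma$ is the ball of radius $0.1$ about $(0,1,1)$. Let $X=[-2,2]$, $X_0=[-1,1]$ and $X_a=\{1.1\le|x|\le2\}$. Apply $u=-Fx$ and put $a=FB-A$. Since
$$\min_\Sigma(a-2D)=F-2-0.1\sqrt{5+F^2},$$
this minimum is nonnegative exactly when $F\ge F^\star\approx2.32$. We show that $\rho^\star=0$ if and only if $F\ge F^\star$.

Let $F\ge F^\star$, let $\ell\ge2$ be even, and put $b=2^{1-1/\ell}$. Then $\lambda=\ell\min_\Sigma(a-bD)$ is positive. Define
$$\psi(\theta)=1.1^{1-\ell}e^{-\lambda(T-\theta)},\qquad\mathcal S=\psi\,x^\ell/D,\qquad\varphi=\psi\,b\,\xi^\ell.$$
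Here $D\in[0.9,1.1]$ is an affine function of $\Upsilon$, and $\mathcal S$ is extended smoothly outside $\mathbb B$. We have $\mathsf L\mathcal S\le\psi\ell(x^{\ell-1}w-bx^\ell)$. Young's inequality gives
$$2\ell x^{\ell-1}\xi\le b\big((\ell-1)x^\ell+2\xi^\ell\big),$$
and (4.9) follows. For large $T$, conditions (3.2a) and (3.2b) hold with $\eta_1=1.1^{1-\ell}/0.9$. Letting $\ell\to\infty$ shows that $\rho^\star=0$. Degree $O(\log N)$ suffices for $N\eta_1<1$, which matches the order in Remark 4.7.

Now let $F<F^\star$, and choose a model in $\Sigma$ with $a<2D$. Take a complete binary tree in which children feed their parents, with all initial states equal to $1$. A node of height $j$ has state
$$e^{-at}\sum_{m=0}^j\frac{(2Dt)^m}{m!}. \tag{5.1}$$
This increases to $e^{(2D-a)t}$ as $j\to\infty$. The root of a deep tree therefore reaches $1.1$ while all states are still in $X$, and $\rho^\star>0$.

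For comparison, let $D=1$ be known and take $F=1.7$. The hypotheses of ANL hold on this tree. In their notation, take
$$P_i=1,\quad\mathcal H_i=\tfrac14\mathcal Z^\top[1;-1.7;0],\quad\alpha_i=5,\quad\pi_i=1,\quad\lambda_i=0.005,\quad\mathbb Z_i=\operatorname{diag}(1,-2),$$
with $\eta_i=1$ and $\mu_i=1.21$. Their condition (3.7c) reduces to $0.195\ge0.1945$, and their compositional inequality to $\mathbb M^\top\mathbb M\preceq2I$. Yet for the model $(0,1,1)$, formula (5.1) exceeds $1.13$ at $t=1/2$ for every $j\ge3$. In a tree of $1023$ subsystems that is safe in the sense of ANL, $127$ subsystems are then unsafe at the same time.

### 5.2 An exact intermediate value

Suppose that noise-free data of full row rank come from
$$\dot x^{(1)}=x^{(1)}-(x^{(1)})^3,\qquad\dot x^{(2)}=u+w^{(1)}.$$
Let $u=-Fx^{(2)}$ with $1<F<2$, and take
$$X=[0,1]\times[0,2],\qquad X_0=[0,1]\times\{0\},\qquad X_a=[0,1]\times[1,2].$$
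The set $X$ is invariant. The hypotheses of ANL fail for every controller that keeps the states in $X$. Indeed, they force convergence to the origin, whereas $x^{(1)}\equiv1$ is a solution.

Take $\varphi=e^{-F(T-\theta)}$ and $\mathcal S=1/F+\varphi\cdot(x^{(2)}-1/F)$. Then $\mathsf L\mathcal S=\varphi\cdot(w^{(1)}-1)$, so (4.9) holds. Conditions (3.2a) and (3.2b) hold with $\eta_1=1/F+2e^{-FT}$. Hence $\rho^\star\le N/F$.

For the reverse inequality, start all $LN$ subsystems at $[1;0]$ and select $m\ge2$ of them, with $F<LN/m<2$. Connect the selected subsystems in a directed ring. Let the other $LN-m$ subsystems feed distinct selected ones, and rotate this assignment periodically. Each selected subsystem then receives a periodic input $w^{(1)}$ of mean $LN/m$. For a short period and a large time, all their states $x^{(2)}$ are close to $LN/(mF)>1$. Letting $m/(LN)$ increase to $1/F$ gives $\rho^\star=N/F$.

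## 6 Conclusion

Sums of clocked, parameter-dependent storage certificates determine the robust worst-case number of unsafe subsystems per copy of a reconfigurable network on compact state sets. Under degree bounds, the conditions are local and need no further knowledge of the topology. The converse uses replication, unrestricted switching, late entries and small perturbations, and it is not claimed for a single static network. We also have no general upper bound on the SOS degree, and the joint search for controller and certificate is bilinear. Converse theorems under dwell-time constraints or noisy state measurements are left for future work.
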